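# Solving the Fault-Switching Game by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the minimax theorem for MARTA, the fault-switching Markov game of Mguni et al. (2025). The standard route to such a theorem constructs a fixed point of a Bellman operator and then verifies that it is the value. We show that the construction can be omitted. Record, for each deterministic policy profile, the rank of every chosen move among its alternatives. One comparison inequality shows that these ranks determine the profile. By the pigeonhole principle, some profile therefore has the team always choosing its highest-ranked move and the opponents their lowest. The same inequality shows that this profile is a saddle point. The proof covers random and worst-case malfunctions, activation costs and budgets. Two examples show that the observability implicit in the original analysis cannot be dropped.

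## 1. Introduction

A team of learning agents can fail badly when one member stops following its policy. MARTA (Mguni et al., 2025) prepares a team for this by training it against two opponents. A Switcher picks an agent to disable, and an Adversary acts in that agent's place. The main theorem behind the method, their Theorem 3.1, says that the game between the team and the Switcher has a unique minimax value.

The original proof establishes contraction of a Bellman operator through a case analysis, then passes through finite-horizon games. The shortest earlier route that we know is that of Shapley (1953). It has three steps: prove a contraction estimate, apply Banach's theorem, and verify by a comparison argument that greedy policies are optimal.

We keep only the comparison argument. That argument uses two facts about maxima and minima: they are monotone, and they commute with adding a constant. The $k$-th smallest entry of a list has the same two properties. When the comparison is stated for every $k$, it gives an injection between two finite sets of equal size, and existence follows by counting. The counting device comes from work on unique sink orientations and ham-sandwich cuts (Section 6).

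**Contributions.**

**1.** We prove the minimax theorem from one inequality and the pigeonhole principle. No fixed-point theorem, matrix minimax theorem, iteration or theory of Markov decision processes is used.

**2.** We treat both the order of play encoded by the MARTA Bellman operator and the order given in the description of the framework.

**3.** We recover the equilibrium, value-iteration and budget results, and show that the minimax statement is false for arbitrary local observations.

## 2. The Fault-Switching Framework

Let $\mathcal N=\{1,\dots,N\}$ be the set of agents. The setting is tabular: the state space $\mathcal S$ and the action sets $\mathcal A_i$ are finite. Write $P$ for the transition kernel, $R$ for the mean team reward and $\gamma\in[0,1)$ for the discount factor.

At each step the Switcher selects $g\in\{0\}\cup\mathcal N$. If $g=0$, the executed joint action $b$ is the team's action $a$. If $g=i$, the Adversary supplies $f^i\in\mathcal A_i$ and $b=(f^i,a^{-i})$. The team, Switcher and Adversary use stationary, possibly randomised policies $\pi$, $\mathfrak g$ and $\sigma$. The agents randomise independently. For an activation cost $c\ge0$, put

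$$
v(s\mid\pi,\mathfrak g,\sigma)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(R(s_t,b_t)+c\,\mathbf 1\{g_t\ne0\}\big)\,\Big|\,s_0=s\Big].
$$

The payoff displayed in the original theorem is the case $c=0$. The payoff used in its proof includes the cost $c>0$. We cover both.

**Malfunction regimes.** In the *random* regime, $\sigma$ is fixed and omitted from the notation. In the *worst-case* regime the Adversary best-responds, so that

$$
v(s\mid\pi,\mathfrak g)=\min_\sigma v(s\mid\pi,\mathfrak g,\sigma).
$$

The payoff is a uniformly convergent series of polynomials on a product of simplices. It is therefore continuous, and all extrema over policies below are attained.

**Order of play.** The source's proof and its model description use different orders.

- *Protocol I (fault first).* The Switcher draws $g\sim\mathfrak g(\cdot\mid s)$. If $g=i$, the Adversary draws $f^i\sim\sigma^i(\cdot\mid s)$. The healthy agents then act, knowing the state and the fault $(i,f^i)$, if any. This is the game of the source's Bellman operator (see Appendix A).
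- *Protocol II (proposal first).* Joint actions $a\sim\pi(\cdot\mid s)$ and $f\sim\sigma(\cdot\mid s)$ are drawn independently. The Switcher then draws $g\sim\mathfrak g(\cdot\mid s,a,f)$. This is the order described in Section 2 of the source.

**Observability.** Policies may depend freely on the state. The source introduces local observations, but its analysis maximises over all joint actions separately at each state, which presupposes this freedom. Section 5 shows that the theorem fails without it.

## 3. Analysis of the Game

Complete proofs are in Appendix B. No ergodicity assumption or bound on the number of interventions is needed.

**Theorem 3.1.** *In either protocol and either regime, there are a function $v^\ast:\mathcal S\to\mathbb R$, a team policy $\hat\pi$ and a deterministic Switcher policy $\hat{\mathfrak g}$ such that*

$$
v(s\mid\pi,\hat{\mathfrak g})\le v^\ast(s)\le v(s\mid\hat\pi,\mathfrak g)\qquad\text{for all }s,\pi,\mathfrak g. \tag{1}
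$$

*Consequently the minimax value exists and is unique:*

$$
v^\ast(s)=\min_{\mathfrak g}\max_\pi v(s\mid\pi,\mathfrak g)=\max_\pi\min_{\mathfrak g}v(s\mid\pi,\mathfrak g)\qquad\text{for all }s\in\mathcal S.
$$

*Sketch.* Given a deterministic profile, sort the moves at each decision by their continuation values under that profile, and record the rank of the move chosen. Suppose that two profiles have the same ranks. The largest difference $m$ between their values then satisfies $m\le\gamma m$. Hence their values agree, so their sorted lists agree, so the profiles agree. There are as many profiles as rank vectors, so every rank vector occurs. Take the top rank for the team and the bottom rank for its opponents. The inequality $m\le\gamma m$ also rules out profitable deviations from this profile.

The equilibrium property follows at once.

**Proposition 3.2.** *Any pair $(\hat\pi,\hat{\mathfrak g})$ satisfying (1) is a Markov perfect equilibrium. From no state can an agent or a group of agents raise $v$, or the Switcher lower it, by a change of policy.*

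Indeed, substituting the pair into (1) gives $v(\cdot\mid\hat\pi,\hat{\mathfrak g})=v^\ast$, and (1) is then the assertion.

## 4. The Game with a Malfunction Budget

Appendix B proves Theorem 3.1 in a slightly more general form. The Switcher's nonempty set of choices may depend on the state, and the transition law may depend on $g$.

To impose a budget of $n$ malfunctions, we follow Mguni et al. (2025) and Sootla et al. (2022) and append the remaining budget $y\in\{0,\dots,n\}$ to the state. Each activation lowers $y$ by one, and only $g=0$ is allowed when $y=0$. Theorem 3.1 then gives a value and optimal policies that are stationary in $(s,y)$.

Persistent faults are handled in the same way. The state records which agent, if any, is still faulty, and the Switcher's choice is forced until that fault ends.

## 5. Examples

### Can the team and the Switcher move without seeing each other?

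Not in general. Take one state, $N=3$, $\mathcal A_i=\{1,2,3\}$ and worst-case faults, and let $a$, $f$ and $g$ be drawn simultaneously. Set $R(b)=1$ if, for some $j$, both agents other than $j$ execute action $j$. Otherwise set $R(b)=0$.

Given $\mathfrak g$, let every agent play the index $j$ of the likeliest victim. The reward is $1$ whenever $g\in\{0,j\}$, which has probability at least $1/3$.

Given $\pi$, put $w_i=\prod_{k\ne i}\pi^k(i)$. Then $w_1w_2w_3=\prod_k\prod_{i\ne k}\pi^k(i)\le4^{-3}$, so some $w_i\le1/4$. Disabling agent $i$ with $f^i=i$ gives expected reward $w_i$. Thus, for $c<1/12$,

$$
\max_\pi\min_{\mathfrak g}v\le\frac{1/4+c}{1-\gamma}<\frac{1/3}{1-\gamma}\le\min_{\mathfrak g}\max_\pi v .
$$

### Can the state be hidden from the agents?

Again, not in general. Take Protocol II with two agents, binary actions, uniformly random faults, $c=0$ and $\gamma>0$. The initial state pays nothing and leads to $h_j$, where $j=b^1+b^2 \bmod 2$. State $h_j$ pays $1$ if $b=(j,j)$ and $0$ otherwise, and leads to an absorbing state with zero reward. The agents cannot distinguish $h_0$ from $h_1$.

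Given $\mathfrak g$, the team proposes $(0,0)$ first, and then $(j,j)$ for the likelier $h_j$. With probability $1/4$ the fault proposal is also $(j,j)$, and the Switcher is powerless. The team earns at least $\gamma/8$.

Given $\pi$, let $w_j$ be the probability that its second proposal is $(j,j)$. Since $w_0w_1\le1/16$, some $w_j\le1/4$. At the first step the Switcher can force $h_j$ whenever $f\ne a$, which has probability $3/4$. At the second step it leaves losing proposals alone and spoils winning ones unless $f=a$. The team earns at most

$$
\frac\gamma4\Big(\frac34\cdot\frac14+\frac14\Big)=\frac{7\gamma}{64}<\frac\gamma8 .
$$

## 6. Related Work

**Discounted games.** The existence of optimal stationary strategies in finite discounted games, including the conclusion of our Lemma B.2, goes back to Shapley (1953). Kozachinskiy (2020) presents the three main proof techniques for turn-based games.

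- The fixed-point technique solves the Bellman equation and then verifies the solution. The Knaster–Tarski theorem can replace Banach's, as Brázdil et al. (2012) do for total rewards, but both stages remain.
- Strategy improvement (Howard, 1960; Hansen et al., 2010) first solves the one-player problem and then proves strict progress in an outer loop.
- The inductive technique (see Gimbert and Zielonka, 2016) also starts from one-player games, and splices strategies from smaller games.

Our argument treats both players at once and uses one inequality for both existence and optimality. That inequality is the usual monotonicity-and-discounting estimate (Blackwell, 1965), applied to order statistics. The counting step needs finite action sets and does not itself give an efficient algorithm.

**Existence by counting.** The closest ideas come from combinatorics. The outmap of a unique sink orientation of a cube is a bijection (Szabó and Welzl, 2001), and so is its analogue for grids, the refined index (Gärtner, Morris and Rüst, 2005). Steiger and Zhao (2008) pass from uniqueness to existence by counting generalised ham-sandwich cuts. Turn-based games induce unique sink orientations through P-matrix complementarity problems (Gärtner and Rüst, 2005; Klaus, 2014).

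Up to ties and the direction of sorting, our rank vector is the refined index of such an orientation, so we do not claim the bijection as a new phenomenon. Our contribution is to derive it directly from the comparison inequality, without orientations or P-matrices, and to use it to prove the minimax theorem. We know of no earlier proof along these lines.

**Team games.** Duality gaps caused by independent randomisation within a team are well known (von Stengel and Koller, 1997; Kalogiannis et al., 2022). Section 5 exhibits them within MARTA.

## Conclusion

The minimax theorem for MARTA follows from a comparison inequality and a count. The Q-learning and function-approximation theorems of Mguni et al. (2025) are separate statements, which we have not addressed.

# Supplementary Material

## A. Additional Theoretical Results

For $u:\mathcal S\to\mathbb R$, let $Q_u(s,b)=R(s,b)+\gamma\sum_{s'}P(s'\mid s,b)u(s')$. With payoffs written from the team's side, the MARTA Bellman operator is

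$$
Tu(s)=\min\Big\{\max_aQ_u(s,a),\;c+\min_{i,f^i}\max_{a^{-i}}Q_u\big(s,(f^i,a^{-i})\big)\Big\}.
$$

The next result identifies our value with the limit in Theorem D.1 of the source. It is not used to prove Theorem 3.1.

**Proposition A.1.** *In Protocol I with worst-case faults, $v^\ast$ is the only fixed point of $T$, and $\|T^ku-v^\ast\|_\infty\le\gamma^k\|u-v^\ast\|_\infty$ for all $u$ and $k$.*

## B. Proof of Technical Results

### Notation & Assumptions

We describe one time step by a finite acyclic directed graph whose vertices, called *positions*, include the states. A non-terminal position $x$ has a nonempty set $C(x)$ of children. It is either a *decision* of one of two players, Max and Min, or a chance position with a fixed distribution on $C(x)$. A terminal position $z$ pays $r(z)$, and the next time step starts at a state drawn from $P(\cdot\mid z)$.

A *profile* $p$ assigns a distribution $p(\cdot\mid x)$ on $C(x)$ to each non-terminal $x$, using the fixed one at chance positions. It is *pure* if it selects a single child at every decision. Conditioning on the first move shows that its expected discounted return $V_p$ satisfies

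$$
V_p(x)=\sum_{y\in C(x)}p(y\mid x)V_p(y),\qquad V_p(z)=r(z)+\gamma\sum_{s\in\mathcal S}P(s\mid z)V_p(s). \tag{2}
$$

Let $V_p^{[k]}(x)$ be the $k$-th smallest of the numbers $V_p(y)$, $y\in C(x)$, counted with multiplicity.

**Lemma B.1 (comparison).** *Let $p,q$ be profiles. Suppose that at every decision $x$ where they differ there is a $k$ with*

$$
V_p(x)\le V_p^{[k]}(x)\quad\text{and}\quad V_q^{[k]}(x)\le V_q(x).
$$

*Then $V_p\le V_q$ at every position.*

*Proof.* Let $m=\max_{s\in\mathcal S}\big(V_p(s)-V_q(s)\big)$. We claim that $V_p\le V_q+\gamma m$ everywhere. This holds at terminal positions by (2). Suppose it holds at all children of $x$. If $p$ and $q$ agree at $x$, it holds at $x$ by averaging. Otherwise, since the $k$-th smallest entry is monotone and commutes with adding a constant,

$$
V_p(x)\le V_p^{[k]}(x)\le V_q^{[k]}(x)+\gamma m\le V_q(x)+\gamma m .
$$

The claim follows because the graph is finite and acyclic. At a state attaining $m$ it gives $m\le\gamma m$. Hence $m\le0$, and the claim gives $V_p\le V_q$. ∎

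**Lemma B.2 (counting).** *There is a pure profile $\hat p$ such that $V_p\le V_{\hat p}\le V_q$ whenever $p$ differs from $\hat p$ only at Max's decisions and $q$ differs from $\hat p$ only at Min's. Here $p$ and $q$ need not be pure.*

*Proof.* For a pure profile $p$ and a decision $x$, list $C(x)$ in increasing order of $V_p$, breaking ties by a fixed order of the positions. Let $k_p(x)$ be the place in this list of the child that $p$ selects.

Suppose pure profiles $p,q$ have $k_p=k_q$. Lemma B.1 applies in both directions with $k=k_p(x)$, so $V_p=V_q$. The two profiles then select the same places in the same lists, so $p=q$. Thus $p\mapsto k_p$ is an injection

$$
\prod_{x\text{ decision}}C(x)\longrightarrow\prod_{x\text{ decision}}\{1,\dots,|C(x)|\}.
$$

These finite sets have equal size, so the map is onto. Choose $\hat p$ with rank $|C(x)|$ at each of Max's decisions and rank $1$ at each of Min's.

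Now let $p,q$ be as in the statement. An average lies between its smallest and largest terms. Hence Lemma B.1 applies to $(p,\hat p)$ with $k=|C(x)|$, and to $(\hat p,q)$ with $k=1$. ∎

### Proof of Theorem 3.1

Let Max be the team, and let Min control the Switcher and the Adversary. In the random regime, the Adversary's positions belong to chance instead. The terminal positions are the triples $(s,g,b)$, with reward $R(s,b)+c\mathbf 1\{g\ne0\}$ and the corresponding transition law. At its decisions the Switcher chooses among the values of $g$ allowed at $s$.

**Protocol I.** The Switcher chooses $g$ at $s$. The Adversary chooses $f^i$ at $(s,i)$. The team chooses the remaining actions at $(s,0)$ or $(s,i,f^i)$.

Every policy triple is a profile on this graph. Conversely, every pure profile is a policy triple, because a deterministic joint action consists of deterministic individual actions. Write the profile of Lemma B.2 as $\hat p=(\hat\pi,\hat{\mathfrak g},\hat\sigma)$ and set $v^\ast=V_{\hat p}$ on $\mathcal S$. For all $s,\pi,\mathfrak g$ and all admissible $\sigma$,

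$$
v(s\mid\pi,\hat{\mathfrak g})\le v(s\mid\pi,\hat{\mathfrak g},\hat\sigma)\le v^\ast(s)\le v(s\mid\hat\pi,\mathfrak g,\sigma).
$$

Minimising over $\sigma$ gives (1).

**Protocol II.** The Adversary does not see $a$, so the team may need to randomise. Finitely many randomised policies suffice. For each state $s$ and each deterministic Switcher policy $\mathfrak g$, choose a maximiser of $v(s\mid\cdot,\mathfrak g)$. Let $M$ be the finite set of policies chosen. Use the graph

$$
s\xrightarrow{\text{team: }\mu\in M}(s,\mu)\xrightarrow{\text{Adversary: }f}(s,\mu,f)\xrightarrow{\text{chance: }a\sim\mu(\cdot\mid s)}(s,a,f)\xrightarrow{\text{Switcher: }g}(s,g,b).
$$

Take $\hat p$ from Lemma B.2 and set $v^\ast=V_{\hat p}$ on $\mathcal S$. Its choices at the positions $(s,a,f)$ form a deterministic Switcher policy $\hat{\mathfrak g}$. If it selects $\mu_s$ at $s$, put $\hat\pi(\cdot\mid s)=\mu_s(\cdot\mid s)$.

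Any triple $(\hat\pi,\mathfrak g,\sigma)$ is realised by a profile that differs from $\hat p$ only at Min's decisions. This gives the right inequality in (1).

For the left inequality, fix $s$ and take $\mu\in M$ maximising $v(s\mid\cdot,\hat{\mathfrak g})$ over all team policies. Let $p$ select $\mu$ at every state and otherwise follow $\hat p$. Then $p$ realises $(\mu,\hat{\mathfrak g},\sigma)$, where $\sigma(\cdot\mid s')$ is the move of $\hat p$ at $(s',\mu)$. Therefore, for every $\pi$,

$$
v(s\mid\pi,\hat{\mathfrak g})\le v(s\mid\mu,\hat{\mathfrak g})\le V_p(s)\le v^\ast(s).
$$

**The value.** In both protocols, (1) and the elementary inequality $\max\min\le\min\max$ give

$$
v^\ast(s)\le\max_\pi\min_{\mathfrak g}v(s\mid\pi,\mathfrak g)\le\min_{\mathfrak g}\max_\pi v(s\mid\pi,\mathfrak g)\le v^\ast(s).
$$

Equality holds throughout, and this determines $v^\ast$ uniquely. ∎

### Proof of Proposition A.1

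The profile $\hat p$ selects a child of largest value at Max's decisions and one of smallest value at Min's. Reading (2) through the graph of Protocol I therefore gives $v^\ast=Tv^\ast$.

The operator $T$ is monotone, and $T(u+d)=Tu+\gamma d$ for every constant $d$. With $d=\|u-v^\ast\|_\infty$, apply $T^k$ to $v^\ast-d\le u\le v^\ast+d$ to obtain the stated bound. If $u$ is a fixed point, the bound gives $d\le\gamma d$, so $u=v^\ast$. ∎
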